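# SMOOTHING SPLINES BELOW THE SOBOLEV THRESHOLD AND A REGRESSION PROBLEM

Claude

*Autonomous unpublished manuscript*

*Abstract.* The minimum problem for a smoothing spline of order $m$ in $d$ dimensions degenerates when $2m\le d$. Its Euler equation still makes sense if point values are read as finite parts. We study the resulting estimate for integer $m$, $2m\le d<4m$, and a random design with a continuous positive density on the torus. The classical formulas for integrated bias and variance hold when the number of observations per bandwidth grows like $N^\kappa$, with $\kappa<1$ above an explicit exponent. The exponent is sharp. Below it, close pairs of design points inflate the variance by a power of $N$, which is determined.

## INTRODUCTION

The theory of smoothing splines in several variables rests on a condition that ties the order of the spline to the dimension. Consider observations

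$$y_j=f(X_j)+\varepsilon_j,\qquad j=1,\dots,N .$$

The $X_j$ are independent points of the torus $\mathbb R^d/\mathbb Z^d$ with a continuous positive density $p$, and $f$ is bounded and measurable. Given the design, the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. The spline of integer order $m\ge1$ is meant to minimize

$$\frac1N\sum_j\,[y_j-g(X_j)]^2+\lambda\int|\nabla^m g|^2 . \tag{1}$$

For $2m>d$ its rates of convergence are classical (see COX [5] and UTRERAS [14]). This is also the condition under which the theory of regression with bounded kernels applies (see FISCHER and STEINWART [7]). For $2m\le d$, narrow spikes fit the data at arbitrarily small cost, and the infimum of (1) is zero.

ROSENBLATT [11] nevertheless took $m=1$, $d=2$ and a lattice design. He obtained formulas for the variance and bias and found a boundary effect. The series called $r_{jk}$ in his paper diverges, so the calculation is formal. The same degeneracy was later met in learning theory by NADLER, SREBRO and ZHOU [10]. GREEN, BALAKRISHNAN and TIBSHIRANI [8] set the first order spline aside as ill posed for $d\ge2$. They replace it by a penalty on a neighborhood graph, which has its own radius, and obtain the optimal rate over $H^1$ at the design points for $d\le3$.

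We ask whether there is an estimate, with $\lambda$ as its only parameter, for which the formal calculation is correct. The candidate is obtained by keeping the Euler equation of (1) and discarding the infinite contribution of each observation to its own fitted value. Write

$$h=\lambda^{1/2m},\qquad k=Nh^d=N^{\kappa+o(1)},\qquad 0<\kappa<1, \tag{2}$$

so that $k$ measures the number of observations within a bandwidth. For $2m\le d<4m$ set

$$\theta=\min(2,\,4m-d),\qquad \kappa_c=\frac{d-2m}{4m+\theta}. \tag{3}$$

The results concern the integrated mean square error given the design, and they hold in probability.

* If $\kappa>\kappa_c$, the classical formulas hold with their exact constants (Theorem 1). This range always contains the choice of $\lambda$ that gives the optimal rate for smoothness $2m$.
* If $\kappa<\kappa_c$, the variance exceeds the classical value by the factor $N^{1-\kappa/\kappa_c+o(1)}$ (Theorem 2).

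For $d\ge4m$ the integrated variance is infinite. Thus in this setting $4m>d$ takes the place of $2m>d$. The transition at $\kappa_c$ has no counterpart in the formal calculation. It arises because two design points at a particular small distance make the equations singular. When $\kappa<(d-2m)/2m$ there are many pairs at about that distance, so small denominators must be controlled in Theorem 1 as well.

Finite parts of this kind define the point interactions of quantum mechanics (see BEREZIN and FADDEEV [2], and [1], where two centers are also treated). The closest earlier result known to me is that of FIGARI, HOLDEN and TETA [6]. They prove limit theorems for many random point interactions in three dimensions, in a scaling that corresponds to fixed $\lambda$, where such pairs do not occur. Spectra of kernel matrices with deleted diagonal were studied by KOLTCHINSKII and GINÉ [9]. Point sources of prescribed strength are used for learning in [3]. The proofs below borrow the equivalent kernel of SILVERMAN [12], the exponential weights of COMBES and THOMAS [4], and the eigenvalue averaging of WEGNER [15].

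## THE SMOOTHING SPLINE

Let $\Gamma$ be the fundamental solution of $(-\Delta)^m$ in $\mathbb R^d$. It is a positive multiple of $|x|^{2m-d}$ if $d>2m$, and of $\log(1/|x|)$ if $d=2m$. On the torus, $|x|$ is the distance to the origin. We use one convention throughout: *if $u$ is the sum of a multiple of $\Gamma(\cdot-z)$ and a function continuous at $z$, then $u(z)$ means the value of that continuous function.*

The *renormalized spline* is the solution $g$ of

$$N\lambda(-\Delta)^m g=\sum_j\,[y_j-g(X_j)]\,\delta_{X_j}. \tag{4}$$

With $G(x)=\sum_{n\in\mathbb Z^d\setminus0}|2\pi n|^{-2m}e^{2\pi i n\cdot x}$, this says that

$$g=v_0+\frac1{N\lambda}\sum_{j=1}^N v_jG(\cdot-X_j),\qquad \sum_{j=1}^Nv_j=0,\qquad v_j+g(X_j)=y_j .$$

These are the usual $N+1$ spline equations, with the finite part $G(0)$ on the diagonal.

Let $E_X$ denote expectation given the design and $\|\cdot\|$ the norm of $L^2(dx)$. Put

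$$V=E_X\|g-E_Xg\|^2,\qquad B=\|E_Xg-f\|^2,$$

with $V=\infty$ if the equations are singular. Nonconstant data produce a pole, and for $d\ge4m$ a pole is not square integrable. Hence $V=\infty$ in that case when $N\ge 2$. From now on $2m\le d<4m$, (2) holds, and $N$ is large. Positive constants $c,C$ do not depend on $N$.

**The design.** If $d>2m$ let $s=d-2m$. If $d=2m$ fix $s\in(0,\frac12]$ with $\kappa(d/s-1)>1$. In both cases $d-2s\ge1$. Set

$$L=\log N,\quad \eta=(L^2/k)^{1/s},\quad \ell=\eta h,\quad \rho=N\ell^d,\quad H=hL^2,\quad M=(Nk)^{-1/2}.$$

Then

$$k\rho=L^4\eta^{d-2s},\qquad \rho NH^d=L^{2d}k\rho , \tag{5}$$

and both quantities tend to zero like a power of $N$.

Fix a large integer $Q$ and let $\ell_q=10^q\ell$. A set of $q\le Q$ design points is *tight* if its diameter is at most $\ell_q$. A *cluster* is a maximal tight set with at least two points. Its *anchor* is its point of least index, and its *ball* is the ball of radius $\ell_q$ about the anchor. Join two clusters if their anchors are within $H$, and call the connected components *blocks*.

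Let $J$ be the set of clustered points and $S$ the set of the other points. We use the same letters for their indices. Let $\mu$, $\mu_J$ and $\mu_N$ put mass $1/N$ at each point of $S$, of $J$, and of the whole design.

The probability that some $Q+1$ points have diameter at most $\ell_{Q+1}$ is $O(N\rho^Q)$. Exclude this event. Distinct maximal tight sets of sizes $q\le q'$ are then more than $8\ell_{q'}$ apart, since otherwise their union would be tight. In particular, clusters are disjoint, and *deleting a block from the design does not change $S$*. The probability of a block with more than $Q$ clusters is $O(N\rho(\rho NH^d)^Q)$, and we exclude this too. Both probabilities tend to zero if $Q$ is large.

Call $S$ *regular* if it is $\ell$-separated and

$$\mu\{z:|z-x|\le r\}\le C(r^d+L/N),\qquad \Big|\mu(D)-\int_Dp\Big|\le Ch^d(L/k)^{1/2} \tag{6}$$

for all $x,r$ and all coordinate cubes $D$ of side at most $h$. Bernstein's inequality and a union bound over boxes with vertices in $N^{-2}\mathbb Z^d$ give (6) for $\mu_N$ with probability tending to one. A cube $D$ contains at most $Q^2$ clustered points, so $S$ is then regular. Let $\Omega$ be the event that all these properties hold. Then $P(\Omega)\to1$.

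**The equivalent kernel.** For $a$ in the range of $p$, let $K_a$ have Fourier transform $(|\xi|^{2m}+a)^{-1}$ on $\mathbb R^d$. Then

$$\int K_a^2=c_0\,a^{d/2m-2},\qquad c_0=(2\pi)^{-d}\int_{\mathbb R^d}\frac{d\xi}{(1+|\xi|^{2m})^2}<\infty .$$

Partial fractions express $K_a$ through Bessel kernels, so it decays exponentially. Since $(-\Delta)^m(K_a-\Gamma)=-aK_a$, the difference $K_a-\Gamma$ lies in $H^{2m}_{\rm loc}\subset C^{1/2}_{\rm loc}$.

The periodization $w_a$ of $h^{-d}K_a(\cdot/h)$ is the fundamental solution of $\lambda(-\Delta)^m+a$ on the torus. The preceding facts and interior gradient estimates give a constant $c_1>0$ such that, for $x\ne0$,

$$|w_a(x)|+|x||\nabla w_a(x)|\le C\bar w(x)e^{-c_1|x|/h},\qquad \bar w(x)=h^{-d}(h/|x|)^se^{-c_1|x|/h}. \tag{7}$$

The finite part satisfies $|w_a(0)|\le CLh^{-d}$. If $d>2m$, the function $w_a^0=w_a-\Gamma/\lambda$ satisfies

$$|w^0_a(x)|\le Ch^{-d},\qquad |w_a^0(x)-w_a^0(0)|\le Ch^{-d}(|x|/h)^{1/2}. \tag{8}$$

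Write $w(x,z)=w_{p(x)}(x-z)$ and $w\nu(x)=\int w(x,z)\,\nu(dz)$. Let $\omega=\mu+dx$, let $\|\cdot\|_\omega$ be the norm of $L^2(\omega)$, and let $\pi_z(x)=e^{c_1|x-z|/h}$.

**LEMMA 1.** *Let $S$ be regular, and let $\nu$ be a finite combination of point masses plus a square integrable density. Then*

$$\lambda(-\Delta)^mu+u\mu=\nu \tag{9}$$

*has exactly one solution. It satisfies $\|\pi u\|_\omega\le C\|\pi\,w\nu\|_\omega$ for $\pi=1$ and for every $\pi=\pi_z$.*

A solution satisfies $u=w_a*(\nu-u\mu+au)$ for each $a$, finite parts included. Taking $a=p(x)$ at the point $x$ gives

$$u+Uu=w\nu,\qquad Uu(x)=\int w(x,z)u(z)\,[\mu(dz)-p(x)\,dz]. \tag{10}$$

We shall show that the square of $\pi U\pi^{-1}$ is small.

Consider the operator on $L^2(\omega)$ with kernel $1\{0<|x-z|\le r\}$. Apply the Schur test separately to its atomic and continuous parts. By (6) its norm is at most

$$C\big\{r^d+(r^dL/N)^{1/2}+(L/N)1_{r\ge\ell}\big\}.$$

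Summing over dyadic $r$ shows that the off-diagonal kernel $\bar w(x-z)$ has norm at most $C$. Its restriction to $\{|x-z|\le2\alpha h\}\cup\{|x-z|\ge h/(2\alpha)\}$ has norm at most $C\{\alpha+(L/k)^{1/2}+1/L\}$. The diagonal of $w$ contributes $O(L/k)$. Since $J$ and $S$ are at least $\ell$ apart, the same computation shows that on $\Omega$

$$\|w(b\mu_J)\|_\omega\le C\|b\|_{L^2(\mu_J)}\quad\text{for every } b. \tag{11}$$

Let $W(x,z)=w(x,z)\pi(x)/\pi(z)$, and let $\chi$ be multiplication by $1$ on $S$ and by $-p$ elsewhere. The kernel of $\pi U\pi^{-1}-W\chi$ is bounded by $C\bar w(x-z)|p(x)-p(z)|$, so its norm tends to zero.

Fix a small $\alpha$, and partition the torus into equal cubes of side about $\alpha'h$. On a product of two cubes whose centers are at distance between $\alpha h$ and $h/\alpha$, let $W_\alpha$ be the value of $W$ at the centers. Put $W_\alpha=0$ elsewhere. If $\alpha'$ is small enough in terms of $\alpha$, then (7) gives, off the diagonal,

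$$|W-W_\alpha|\le C\bar w(x-z)\big\{\alpha+1_{|x-z|\le2\alpha h}+1_{|x-z|\ge h/(2\alpha)}\big\}. \tag{12}$$

Hence $\|\pi U\pi^{-1}-W_\alpha\chi\|\le C\alpha+o(1)$. The kernel of $W_\alpha\chi W_\alpha$ is

$$\sum_D W_\alpha(x,D)\,W_\alpha(D,z)\Big[\mu(D)-\int_Dp\Big]. \tag{13}$$

It vanishes for $|x-z|>3h/\alpha$, and by (6) it is uniformly $o(h^{-d})$. Its norm therefore tends to zero.

Thus $\pi U\pi^{-1}$ is bounded, and for small $\alpha$ its square has norm at most $1/2$. The identity $(I+U)^{-1}=(I-U)(I-U^2)^{-1}$ gives the asserted bound and uniqueness. Like (4), equation (9) reduces to a square linear system, so existence follows. ∎

**The spline of the unclustered points.** Let $\phi_z=\phi(\cdot,z)$ solve (9) with $\nu=\delta_z/N$. If $\nu_i=(-\Delta)^mu_i$ are finite combinations of point masses, the symmetry of $G$ gives $\int u_1\,d\nu_2=\int u_2\,d\nu_1$. It follows that $\phi(x,z)=\phi(z,x)$. The spline based on $S$ alone is

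$$g_S=\sum_{j\in S}y_j\phi_{X_j}.$$

Let $f_\lambda$ minimize $\int(f-u)^2p+\lambda\int|\nabla^mu|^2$. This problem is well posed, and $\lambda(-\Delta)^mf_\lambda=p(f-f_\lambda)$.

**LEMMA 2.** *For every $\kappa\in(0,1)$,*

$$k\sum_{j\in S}\|\phi_{X_j}\|^2\to c_0\int p^{\,d/2m-1}\ \text{ in probability},\qquad \|E_Xg_S-f_\lambda\|=o_P(1)\,\|f-f_\lambda\| .$$

By (10), $N\phi_z-w(\cdot,z)=-(I+U)^{-1}Uw(\cdot,z)$. Take $\pi=1$ in the preceding proof. Using (13) and $\|W_\alpha(\cdot,z)\|_\omega\le Ch^{-d/2}$, we get

$$\|N\phi_z-w(\cdot,z)\|_\omega\le C\|(W-W_\alpha)(\cdot,z)\|_\omega+(C\alpha+o(1))h^{-d/2}.$$

Replace $\omega$ by the larger measure $\mu_N+dx$ on the right. By (12) the first term has mean square at most $(C\alpha+o(1))h^{-d}$, whether $z$ is fixed or $z=X_j$. Since $\alpha$ is arbitrary, in both cases

$$E\,1_\Omega\|N\phi_z-w(\cdot,z)\|_\omega^2=o(h^{-d}). \tag{14}$$

Also $h^d\|w(\cdot,z)\|^2\to c_0\,p(z)^{d/2m-2}$ uniformly in $z$, and $E|J|\le CN\rho=o(N)$. The law of large numbers gives the first assertion.

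Put $b=f-f_\lambda$. The function $E_Xg_S-f_\lambda$ solves (9) with

$$\nu=b(\mu_N-p\,dx)-b\mu_J .$$

The variance formula for a sum of independent terms gives

$$E\|w(b\mu_N-bp\,dx)\|^2_{L^2(\mu_N+dx)}\le C\|b\|^2/k .$$

Here, at $x=X_i$, one conditions on $X_i$; the diagonal term contributes $O(L^2k^{-2}\|b\|^2)$. Given $X_i$, the probability that $i\in J$ is $O(\rho)$, so $E\int b^2d\mu_J\le C\rho\|b\|^2$. Now apply (11) and Lemma 1. ∎

**The equations at the clustered points.** For the rest of this section $d>2m$. Define

$$\Phi\xi=\sum_{i\in J}\xi_i\phi_{X_i},\qquad T=I+\big[\phi(X_i,X_j)\big]_{i,j\in J},\qquad e_i=y_i-g_S(X_i)\quad(i\in J).$$

By Lemma 1, equation (4) is uniquely solvable exactly when $T$ is invertible, and then

$$g=g_S+\Phi T^{-1}e . \tag{15}$$

By (11), $\|\Phi\xi\|\le CN^{-1/2}|\xi|$ on $\Omega$. We need finer bounds as well. Set

$$F_0(z)^2=h^d\!\int\bar w(x-z)^2\,\omega(dx),\qquad F_1(z)^2=h^d\!\int\bar w(x-z)^2\min\Big(1,\frac{\ell^2}{|x-z|^2}\Big)\,\omega(dx).$$

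Since $d-2s=4m-d$, integration in polar coordinates and Fubini's theorem give

$$F_0\ge c,\qquad F_1^2\ge c\eta^\theta,\qquad \int F_0^2\le C,\qquad \int F_1^2\le CL\eta^\theta . \tag{16}$$

Call $z$ *free* if its distance from $S$ is at least $\ell$. For regular $S$ and free $z$, Lemma 1 and a dyadic summation using (6) give

$$\|\pi_z\phi_z\|_\omega\le CMF_0(z),\qquad F_0(z)^2\le CkL^{-2}. \tag{17}$$

By the Schwarz inequality, $|U\phi_z(x)|\le CL^{-2}e^{-c_1|x-z|/h}$ for free $x$ and $z$. In particular, by (10),

$$|\phi(x,z)|\le Ce^{-cL^2}\quad\text{for free } x,z \text{ with } |x-z|\ge H/2 . \tag{18}$$

Let $\gamma(x)=\Gamma(x)/(N\lambda)$, which is a constant multiple of $L^{-2}(\ell/|x|)^s$. Put

$$\psi(x,z)=\phi(x,z)-\gamma(x-z)=N^{-1}w^0_{p(x)}(x-z)-U\phi_z(x). \tag{19}$$

Away from $S$, and for $|x-z|<1/2$, the function $\psi$ is smooth, symmetric, and polyharmonic in each variable. On the diagonal it equals $\phi(z,z)$. By (8) it is $O(L^{-2})$ at free points. Interior estimates then give

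$$|\psi|+\ell\,|\nabla\psi|\le CL^{-2} \tag{20}$$

when $|x-z|<1/4$ and both points are at least $2\ell$ from $S$.

For a block, let $\zeta$ denote the smallest modulus of an eigenvalue of the corresponding principal submatrix of $T$.

**LEMMA 3.** *Fix a regular $S$ and at most $Q$ anchors within $QH$ of each other, with cluster sizes between $2$ and $Q$. Suppose that their balls are at least $2\ell$ from each other and from $S$. If the remaining points of the block are independent and uniform in their balls, then $P(\zeta\le\tau)\le C\tau$.*

We may take $\tau\le1/2$. Contract every cluster toward its anchor by the factor $e^{-t}$, $t\ge0$. By the homogeneity of $\gamma$, the matrix of the block becomes

$$I+e^{st}A+R(t),$$

where $A$ contains the entries $\gamma(X_i-X_j)$ for distinct points of the same cluster. By (20) and the separation of the balls, $\|R\|+\|R'\|\le CL^{-2}$.

Each ordered eigenvalue $\vartheta(t)$ is locally Lipschitz. For almost every $t$, with a suitable unit eigenvector $\xi$,

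$$\vartheta'=s\,e^{st}\xi^TA\xi+\xi^TR'\xi=s(\vartheta-1)+O(L^{-2}).$$

This is at most $-s/4$ whenever $|\vartheta|\le1/2$. So $\vartheta$ spends a time at most $8\tau/s$ in $[-\tau,\tau]$.

A uniform point of a product of $n$ balls is obtained by contracting a random boundary point of the product by $e^{-t}$, where $t$ is independent and exponential with rate $nd$. The density of $t$ and the number of eigenvalues are bounded, and the lemma follows. ∎

## THE RESULTS

The assumptions on $p$, $f$ and the errors are those of the introduction. We begin with the range in which the formal calculation is correct.

**THEOREM 1.** *Let $2m\le d<4m$, and let (2) hold with $\kappa>\kappa_c$. Then (4) has a unique solution with probability tending to one, and*

$$V=(1+o_P(1))\,\frac{\sigma^2c_0}{N\lambda^{d/2m}}\int p^{\,d/2m-1},$$

$$B=(1+o_P(1))\,\|f-f_\lambda\|^2+o_P(1/k).$$

*The remainders are uniform over functions $f$ with a common bound.*

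If $d=2m$, the choice of $s$ gives $N\rho\to0$. Then $J$ is empty with probability tending to one, and Lemma 2 is the theorem.

Let $d>2m$. We shall prove that, for every $\kappa\in(0,1)$,

$$E_X\|g-g_S\|^2=O_P(\rho+L^C\Lambda),\qquad \Lambda=(N\rho M)^2\eta^\theta . \tag{21}$$

Now $\Lambda=Nk\eta^{2d+\theta}$ and $(2d+\theta)/s=2+1/\kappa_c$. Therefore

$$\Lambda=Nk^{-1-1/\kappa_c}\,L^{2(2d+\theta)/s}. \tag{22}$$

For $\kappa>\kappa_c$ both $\rho$ and $L^C\Lambda$ are $o(1/k)$. The theorem will thus follow from (21) and Lemma 2. We work on $\Omega$.

*The residuals.* Let $z=X_i$ belong to a cluster with anchor $a$. The separation of the cluster from $S$ gives $F_0(z)\le CF_0(a)$. By (6) and (17),

$$\sum_{j\in S}|\phi_z(X_j)|\le N\|\pi_z\phi_z\|_\omega\,\|1/\pi_z\|_\omega\le CNMh^{d/2}F_0(a)=CF_0(a).$$

Since $g_S(z)=\sum_{j\in S}y_j\phi_z(X_j)$, we obtain

$$E_Xe_i^2\le CF_0(a)^2,\qquad \|\phi_z\|\le CMF_0(a). \tag{23}$$

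*A block consisting of one pair.* Here there is a cancellation. Let the points be $a$ and $z$, and let $\xi$ be a unit eigenvector of the $2\times2$ matrix with eigenvalue in $[-\frac12,\frac12]$. We claim that

$$\|\Phi\xi\|\le CMF_1(a). \tag{24}$$

Lemma 1 and (7) give

$$\|\phi_a-\phi_z\|_\omega\le CN^{-1}\|w(\cdot,a)-w(\cdot,z)\|_\omega\le CMF_1(a).$$

In the last step the gradient bound is used outside the ball of radius $2\ell_2$ about $a$. That ball contains no point of $S$, and inside it the two terms are integrated separately.

In the basis $(1,\pm1)/\sqrt2$ we have $T_{++}=1+\gamma(a-z)+O(L^{-2})\ge3/4$, so $|\xi_+|\le4|T_{+-}|$. By the symmetry of $\psi$,

$$2T_{+-}=\psi(a,a)-\psi(z,z)=\sum_{x\in\{a,z\}}[\psi(x,a)-\psi(x,z)] .$$

Use (19), (8) and the bound $\|w(x,\cdot)\|_\omega\le CN^{1/2}$, which follows from (17). This gives

$$|T_{+-}|\le Ck^{-1}\eta^{1/2}+CN^{1/2}MF_1(a)\le Ck^{-1/2}F_1(a),$$

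because $k^{-1}\le\eta$ and $\eta\le CF_1(a)$. The symmetric part of $\xi$ therefore contributes at most $CN^{-1/2}k^{-1/2}F_1(a)=CMF_1(a)$ to $\|\Phi\xi\|$. The antisymmetric part has the same bound, and (24) is proved.

*Counting blocks.* Fix the sizes of the clusters in a block; there are boundedly many choices. Suppose there are $n_0$ anchors and $n\ge n_0$ other points. Let $\Theta\ge0$ be a function of $S$ and of one anchor $a$, with $\int\Theta\,da\le\bar\Theta$ for every regular $S$. Summing over blocks of these sizes, we claim that for $0<\tau\le\infty$

$$E\,1_\Omega\sum\Theta\,1\{\zeta\le\tau\}\le C\,\bar\Theta\,\min(\tau,1)\,N\rho\,(\rho NH^d)^{n-1}. \tag{25}$$

There are at most $N^{n_0+n}$ choices of indices. Fix one and condition on all the other design points. If the chosen indices form a block, then $S$ equals the set of unclustered points among these other points, and that set is now fixed. Retain only the restrictions in Lemma 3, and bound $p$ by its maximum. Integration over the points that are not anchors gives $C\ell^{dn}\min(\tau,1)$. Integration over the anchors gives $C\bar\Theta H^{d(n_0-1)}$. Since $n_0\le n$ and $NH^d\ge1$, (25) follows.

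*Summation.* Take $\Theta=1$ and $\tau=N^{-2}$ in (25). With probability tending to one, every block has $\zeta>N^{-2}$. Let $T_0$ be the block diagonal part of $T$. By (18), $T$ is then invertible, and $\|T^{-1}-T_0^{-1}\|$ is smaller than every power of $1/N$.

Next take $\Theta=F_0^2$ and $\tau=\infty$. With (23) this gives $E_X|e|^2=O_P(N\rho)$. We may therefore replace $T$ by $T_0$ in (15) and expand $e$ in eigenvectors of the blocks. The eigenvalues of modulus greater than $1/2$ contribute at most $CN^{-1}E_X|e|^2=O_P(\rho)$ to (21).

By Minkowski's inequality, (23) and (24), the remaining part has conditional root mean square norm at most

$$CM\sum_{\text{blocks with } n=1}\frac{F_0(a)F_1(a)}{\zeta}+CM\sum_{\text{blocks with } n\ge2}\ \sum_{\text{anchors } a}\frac{F_0(a)^2}{\zeta}.$$

Apply (25) for the $O(L)$ dyadic values of $\tau$ between $N^{-2}$ and $1$, together with $\tau=\infty$, and use (16). The last expression is

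$$O_P\big(LMN\rho\,\{L^{1/2}\eta^{\theta/2}+\rho NH^d\}\big).$$

By (5), $\rho NH^d\le L^C\eta^{\theta/2}$. This proves (21) and the theorem. ∎

The second result shows that the term $\Lambda$ is really present, and that adjusting $\lambda$ within a factor of two cannot remove it.

**THEOREM 2.** *Let $2m<d<4m$, and let (2) hold with $\kappa<\kappa_c$. There is a constant $C$ such that, with probability tending to one,*

$$\frac{Nk^{-1-1/\kappa_c}}{(\log N)^{C}}\ \le\ \inf_{\lambda\le\lambda'\le2\lambda}V(\lambda')\ \le\ V(\lambda)\ \le\ (\log N)^CNk^{-1-1/\kappa_c}.$$

*In particular, $V\to\infty$ in probability if $\kappa<\kappa_c/(1+\kappa_c)$, although the formula of Theorem 1 tends to zero.*

The upper bound follows from (21), (22) and Lemma 2. For the lower bound, note that $k\Lambda=N\rho^2\eta^\theta$ grows like a power of $N$, and hence so does $N\rho$. We first treat $\lambda'=\lambda$.

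*A supply of independent pairs.* Partition the torus into equal cubical cells of side between $\ell_{Q+1}$ and $2\ell_{Q+1}$. Call a cell *marked* if it contains exactly two design points and both are within $\ell$ of its center. These two points form a cluster.

The number of marked cells has mean of order $N\rho$. Resampling one point changes this number by at most two, and changes it with probability $O(\rho)$. By the Efron–Stein inequality its variance is $O(N\rho)$.

Let $\mathcal F$ record the marked cells, the indices of their points, and the positions of all other points. The set $S$ is $\mathcal F$-measurable. Given $\mathcal F$, the points in marked cells are independent, with density proportional to $p$ on the central balls.

Let $R_j$ be the distance from $X_j$ to the nearest other design point. Call a marked cell with center $a$ *usable* if no other clustered point is within $H$ of $a$ and

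$$\sum_{j\in S,\ |X_j-a|\le h}R_j^{-d}\le NkL^2 . \tag{26}$$

To make this $\mathcal F$-measurable, evaluate both conditions with the points of all marked cells moved to their centers. This changes the distances involved by a factor of at most two.

Given two points in a central ball, the chance of a further pair of diameter at most $\ell_Q$ within $2H$ is $O(\rho NH^d)$. For $j\in S$ we have $R_j^{-d}\le C\sum_{i\ne j}(\ell+|X_i-X_j|)^{-d}$, so the conditional mean of the sum in (26) is $O(NkL)$. The expected number of marked cells that are not usable is therefore $o(N\rho)$. With probability tending to one, $S$ is regular and there are at least $cN\rho$ usable cells.

*A small eigenvalue.* Let $r_0$ be the radius at which $\gamma=1$. It is a constant multiple of $\ell L^{-2/s}$. If $x,z$ are the points of a usable cell, (20) shows that the smaller eigenvalue of their $2\times2$ matrix is

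$$1-\gamma(x-z)+O(L^{-2}).$$

Fix $x$ within $\ell/2$ of the center, and fix the direction of $z-x$. As $|z-x|$ runs from $r_0/2$ to $2r_0$, this eigenvalue changes sign, and its Lipschitz constant is at most $C/r_0$. Thus for small $\tau$, with conditional probability at least $c\tau(r_0/\ell)^d$, the distance lies in this range and the eigenvalue lies in $[-\tau,\tau]$. Choose

$$\tau=\frac{L^2(\ell/r_0)^d}{N\rho}.$$

By independence, some usable cell has this property, except with conditional probability $e^{-cL^2}$.

Extend the unit eigenvector $\xi$ of that pair by zero. By (18), $|T\xi|\le2\tau$. By (15), the data equal to $T\xi$ on $J$ and to zero on $S$ produce the spline $u=\Phi\xi$. Since $V/\sigma^2$ is the squared Hilbert–Schmidt norm of the map $y\mapsto g$,

$$V\ge\sigma^2\|u\|^2/(4\tau^2). \tag{27}$$

This holds trivially if $T$ is singular.

*The size of $u$.* We may assume $|\xi_x|\ge1/\sqrt2$. For every smooth $\varphi$,

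$$\xi_x\varphi(x)+\xi_z\varphi(z)=N\lambda\int u\,(-\Delta)^m\varphi+\sum_{j\in S}u(X_j)\varphi(X_j). \tag{28}$$

First let $\varphi$ be a bump of height one and radius $r_0/4$ at $x$. Since $N\lambda$ is a constant multiple of $r_0^{-s}$, we get $c\le r_0^{-d/2}\|u\|$. By (5), $\ell^d=L^4M^2\eta^{4m-d}$, and so

$$\|u\|^2\ge L^{-C}M^2\eta^{4m-d}. \tag{29}$$

Next take the affine function that vanishes at $z$ and has gradient $(x-z)/(h|x-z|)$. Multiply it by a smooth cutoff at scale $h$, supported within $h$ of the center of the cell, and call the result $\varphi$. The left side of (28) has modulus at least $cr_0/h$. The integral term is at most $CNh^{d/2}\|u\|=C\|u\|/M$.

To bound the sum, let $D_j$ be the ball of radius $R_j/2$ about $X_j\in S$. These balls are disjoint. In $D_j$ the function $u+u(X_j)\gamma(\cdot-X_j)$ is polyharmonic, and its value at the center is $u(X_j)$. The interior estimate gives

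$$|u(X_j)|\le CR_j^{-d/2}\|u\|_{L^2(D_j)}+CL^{-2}|u(X_j)| .$$

Absorb the last term on the left. By (26) and the Schwarz inequality, the sum in (28) is at most $CL\|u\|/M$. Hence $\|u\|^2\ge L^{-C}M^2\eta^2$. Together with (29) this gives $\|u\|^2\ge L^{-C}M^2\eta^\theta$, and (27) yields $V\ge L^{-C}\Lambda$.

*Uniformity in $\lambda'$.* Keep $h$, $\ell$, $S$ and the cells fixed. The estimates above hold with common constants for $\lambda\le\lambda'\le2\lambda$. Since $Ne^{-cL^2}\to0$, suitable pairs exist simultaneously for $N$ equally spaced values of $\lambda'$. Differentiating (9) gives

$$\lambda'\,\partial_{\lambda'}\phi(x,z)=-\phi(x,z)+\sum_{j\in S}\phi(x,X_j)\phi(X_j,z).$$

By (17) and (20), this is bounded for the four entries belonging to such a pair. Between grid values the eigenvalue therefore moves by $O(1/N)=o(\tau)$, and the lower bound holds on the whole interval. ∎

**COROLLARY 1.** *Let $2m\le d<4m$, and let $f$ be a bounded function in the Sobolev space $H^\beta$ of the torus, where*

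$$\beta_c=\frac{d(d-2m)}{2(6m-d+\theta)}<\beta\le2m .$$

*If $\lambda\asymp N^{-2m/(2\beta+d)}$, then $B+V=O_P(N^{-2\beta/(2\beta+d)})$. For $0<\beta<\beta_c$ this choice of $\lambda$ misses that rate by a power of $N$.*

The map $f\mapsto b=f-f_\lambda$ is a contraction in $L^2(p\,dx)$. For $f\in H^{2m}$ we have $\lambda(-\Delta)^mb+pb=\lambda(-\Delta)^mf$, so $\|b\|\le C\lambda\|f\|_{H^{2m}}$. Interpolation gives $\|b\|\le Ch^\beta\|f\|_{H^\beta}$. Here $\kappa=2\beta/(2\beta+d)$, which exceeds $\kappa_c$ exactly when $\beta>\beta_c$. The two theorems give the two assertions. ∎

This is the optimal rate for smoothness $\beta$ (see STONE [13]). Since $\kappa_c<1/2$, we always have $\beta_c<d/2<2m$.

**COROLLARY 2.** *Let $2m\le d<4m$, and let the errors be independent, identically distributed and independent of the design. For every $\kappa\in(0,1)$ and every fixed $x$, the variable $k^{1/2}\{g(x)-E_Xg(x)\}$ is asymptotically normal with mean zero and variance $\sigma^2c_0\,p(x)^{d/2m-1}$.*

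By (5), with probability tending to one $x$ is at least $\ell$ from $S$ and no clustered point is within $H$ of it. If $d>2m$, then (15), (18) and the bound $\|T^{-1}\|\le2N^2$ show that $g(x)-g_S(x)$ is negligible. If $d=2m$, then $g=g_S$ with probability tending to one. By (14), the symmetry of $\phi$ and (7), the variable in question differs by $o_P(1)$ from

$$k^{1/2}N^{-1}\sum_{j=1}^Nw(X_j,x)\,\varepsilon_j .$$

This sum has the stated limiting variance. Lindeberg's condition follows by dominated convergence, since $k\to\infty$ and $|t|^{-s}e^{-c_1|t|}$ is square integrable. ∎

For $m=1$, $d=2$ and $p=1$, replace $\lambda$ by $\lambda/(2\pi)^2$ and $N$ by $n^2$. The two main terms in Theorem 1 become

$$\frac{\sigma^2}{n^2\lambda}\iint\frac{dx\,dy}{(1+x^2+y^2)^2}\qquad\text{and}\qquad\sum_{\xi\in\mathbb Z^2}|\hat f(\xi)|^2\frac{\lambda^2|\xi|^4}{(1+\lambda|\xi|^2)^2}.$$

These are the expressions from which the rates $n^{-4/3}$ and $n^{-6/5}$ are derived in [11], with the sum extended over all frequencies. They are thus correct for the renormalized spline with a uniform random design.

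For $m=1$ and $d=3$ one has $\kappa_c=1/5$ and $\beta_c=3/8$. The first order spline attains the rate $N^{-2/5}$ for bounded functions in $H^1$, and $N^{-4/7}$ in $H^2$. If $\lambda=N^{-t}$ with $0<t<2/3$, the classical variance formula holds for $t<8/15$ and fails for $t>8/15$. For $t>5/9$ the integrated variance tends to infinity, although by Corollary 2 nothing is seen at a fixed point. By Lemma 2, discarding the clustered observations, a vanishing fraction of the sample, restores the classical formulas for every $\kappa\in(0,1)$.

The borderline $\kappa=\kappa_c$, fractional orders and domains with boundary are not treated here.
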